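# Finite-Sample Hierarchical Selection of Random Slopes under a Known Covariate Distribution, and the Binary Exception

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generalized linear mixed model (GLMM), the hypothesis that a covariate has no random slope leaves its fixed effect and all other random effects unspecified. We show that this hypothesis can be tested in finite samples from two observations per cluster, provided the covariates are continuous, independent across visits, and of known distribution. Validity places no restriction on the number of covariates, on sparsity, or on the random effects distribution, and it allows arbitrary observation-level offsets.

For Gaussian responses, log-link gamma, Poisson and negative binomial responses, and logit-link binomial responses with at least two trials, the test is exactly similar and unbiased. It yields a hierarchical selection rule that controls the familywise error rate. Under moment conditions, the rule finds slope variances of order $\sqrt{\log s/n}$ whenever the accompanying fixed effects are large enough, where $s$ counts the active covariates and $n$ the clusters. This order is optimal for Gaussian responses.

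A convolution identity extends error control to every known, regular response family that is not essentially binary. In a random-intercept-and-slope model with heavy-tailed covariates, normal slopes with non-vanishing means are then detected at the same rate. Bernoulli responses are the exception. There, no valid test has nontrivial power against a slope of constant sign, and a normal slope with mean $\beta\neq0$ needs a variance of at least about $\beta^2/(2\log n)$.

**Keywords:** exact test, familywise error rate, fixed effects, generalized linear mixed models, random effects, variable selection

## 1 Introduction

Hierarchical selection in a GLMM classifies each covariate as absent, as a fixed effect, or as a composite (fixed and random) effect. Hui et al. (2017) built this structure into the CREPE penalty and obtained selection consistency for a local maximizer. Their theory keeps the number of candidate random effects below the cluster size, and they suggest that letting this number grow requires growing clusters. For linear mixed models, Thompson et al. (2025) have since given a Kullback–Leibler bound for hierarchical subset selection, and Chen et al. (2026) have proved selection consistency under an irrepresentability condition. These results do not give a prescribed bound on the probability of reporting a spurious random slope.

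Such a bound is hard to obtain even for a single slope. Wald's exact test for linear models needs a rank condition (Seely and El-Bassiouni (1983)), which generically fails once the random effects outnumber the observations in a cluster. The exact distribution of Crainiceanu and Ruppert (2004) covers one variance component. Score tests rely on normal approximations (Lin (1997); Ekvall and Bottai (2025)), and universal inference (Wasserman et al. (2020)) requires maximizing a likelihood over the null model. Model-X methods (Candès et al. (2018); Katsevich and Sabatti (2019)) are valid in any dimension. However, they test conditional independence, which a covariate with only a fixed effect already violates.

We adopt the model-X assumption that the covariate distribution is known, take the covariates to be continuous and independent across visits, and ask for which responses a random slope can be certified. The answer has three parts.

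1. For the standard non-binary families there is an exactly similar, unbiased test with clusters of size two and any number of other random effects (Theorem 1). It leads to a selection rule, HIPS (HIerarchical Pivot Selection), with finite-sample error control. Under moment conditions, a large enough fixed effect reduces the multiplicity cost of finding a random slope from $\log p$ to $\log s$, where $p$ is the number of candidates (Theorem 2).
2. Error control extends to any known family and link, provided the response is not essentially binary and the link has exponential tails. For normal slopes with non-vanishing means and a common random intercept, we give a detection rate that depends on the tails of the covariates (Theorem 3).
3. For Bernoulli responses, valid tests cannot detect a normal slope with non-zero mean at better than a logarithmic rate. We find the exact constant in a one-slope model with a heavy-tailed covariate (Theorem 4).

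The closest earlier work is that of Ding et al. (2016). They test for a constant additive treatment effect by maximizing a randomization $p$-value over a confidence set, following Berger and Boos (1994), and we use that device in Section 4. Estimating functions based on a known treatment distribution go back at least to Robins (1994) for the identity and log links, and Robins and Rotnitzky (2004) describe the obstacle for binary outcomes. Our integration by parts is that of Stoker (1986), and our sample splitting follows Wasserman and Roeder (2009). The elimination of offsets in Section 4 is a form of functional differencing (Bonhomme (2012)), carried out with the cross-relation identity of blind deconvolution (Xu et al. (1995)). To our knowledge, the exact test and the extension to general non-binary families are new.

## 2 Model Selection using HIPS

We observe $n$ independent clusters of size $m\ge2$, with $n$ a multiple of four. The covariate vectors $\boldsymbol x_{ij}\in\mathbb R^p$ are independent and identically distributed. Independently of them, cluster $i$ draws coefficients $\boldsymbol\theta_i\in\mathbb R^p$ and offsets $\boldsymbol e_i\in\mathbb R^m$ from an arbitrary joint distribution $Q$. Given all of these, the responses are independent, with

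$$y_{ij}\sim P_{\eta_{ij}},\qquad \eta_{ij}=\boldsymbol x_{ij}^T\boldsymbol\theta_i+e_{ij}. \tag{1}$$

The family $\{P_\eta\}$ incorporates the link. The usual GLMM has $Q$ normal and $e_{i1}=\dots=e_{im}$. General offsets also absorb baseline covariates, time trends, overdispersion and serial correlation.

Let $\mathcal A$ be the set of $k$ for which $\theta_{ik}$ is not almost surely zero, and let $s=|\mathcal A|$. Let $\mathcal R\subseteq\mathcal A$ be the set of $k$ for which $\theta_{ik}$ is not almost surely constant. When they exist, $\beta_k$ and $\tau_k^2$ denote the mean and variance of $\theta_{ik}$. In a hierarchical model, $\mathcal A=\{k:\beta_k\ne0\}$ and $\mathcal R$ is the set of composite effects.

Fix $k$, and write $x$ for the $k$th covariate at a visit and $\boldsymbol z$ for the others. Then $\eta_{ij}=\theta_{ik}x+a_{ij}$, where $a_{ij}$ does not involve $x$. We assume that $x$ has a known conditional density $f_k(x|\boldsymbol z)$. A *window* is a function $\kappa_k(x|\boldsymbol z)$, absolutely continuous in $x$, such that

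$$0\le\kappa_k\le f_k,\qquad |\kappa_k'|\le f_k,\qquad \mathrm E\int\kappa_k(x|\boldsymbol z)\,dx>0.$$

For example, one may take a small tent function on an interval where $f_k$ is bounded below.

We also assume throughout that some function $g$ with values in $[0,1]$ has a continuously differentiable mean $A(\eta)=\mathrm E_\eta\, g(y)$ with $0<A'\le1$. The standard families satisfy a stronger condition.

**(C1)** There is a function $h$ with values in $[0,1]$ such that $\mathrm E_\eta\, h(y)=A'(\eta)$ for all $\eta$.

| Response and link | $g(y)$ | $h(y)$ |
|---|---|---|
| Gaussian or any location family, identity | $e^y/(1+e^y)$ | $e^y/(1+e^y)^2$ |
| Gamma or any positive scale family, log | $y/(1+y)$ | $y/(1+y)^2$ |
| Poisson or negative binomial, log | $1\{y\ge1\}$ | $1\{y=1\}$ |
| Binomial with $N\ge2$ trials, logit | $y/N$ | $y(N-y)/\{N(N-1)\}$ |

Each row is checked by differentiation, and none involves a dispersion parameter. With the convention $0/0=0$, define

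$$U_{ijk}=-\frac{\kappa_k'}{f_k}(\boldsymbol x_{ij})\,g(y_{ij}),\qquad W_{ijk}=\frac{\kappa_k}{f_k}(\boldsymbol x_{ij})\,h(y_{ij}).$$

Both lie in $[-1,1]$.

**Lemma 1.** *Let $H_{ijk}=\mathrm E_{\boldsymbol z}\int\kappa_k(x|\boldsymbol z)A'(\theta_{ik}x+a_{ij})\,dx$, which lies in $(0,1]$. Then $\mathrm E(U_{ijk}|\boldsymbol\theta_i,\boldsymbol e_i)=\theta_{ik}H_{ijk}$. Under (C1), also $\mathrm E(W_{ijk}|\boldsymbol\theta_i,\boldsymbol e_i)=H_{ijk}$.*

The attenuation factor $H_{ijk}$ depends on every random effect in the cluster, so it makes a fixed slope look random. The second identity lets us remove it. For a pair of clusters $(i,i')$, put

$$D_{jk}=\tfrac12\,(U_{ijk}W_{i'jk}-W_{ijk}U_{i'jk}),\qquad \xi_k=D_{1k}D_{2k}\in[-1,1]. \tag{2}$$

The conditional mean of $D_{jk}$ is $\tfrac12(\theta_{ik}-\theta_{i'k})H_{ijk}H_{i'jk}$. It vanishes whenever the two slopes agree, whatever their common value.

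HIPS also allows each $f_k$ to be replaced by a working density $\tilde f_k$, both in the statistics and in the definition of a window. The working density is either fixed or estimated from independent data, on which we condition. Let $\varepsilon$ be a known bound on $\max_k\mathrm E\int|f_k-\tilde f_k|\,dx$. Except in Theorem 2, we take $\varepsilon=0$. Fix $\alpha\in(0,1/2)$.

*Fixed effects.* On the first $n/2$ clusters, let $\bar U_k$ and $\bar V_k$ be the averages of $U_{i1k}$ and $U_{i1k}U_{i2k}$. Set

$$\hat{\mathcal A}=\{k:|\bar U_k|>r_1+\varepsilon\ \text{ or }\ \bar V_k>r_1+\varepsilon^2\},\qquad r_1=\{4\log(4p/\alpha)/n\}^{1/2}.$$

*Random effects.* Divide the remaining clusters into $n/4$ pairs, and let $T_k$ be the average of $\xi_k$ over them. Set

$$\hat{\mathcal R}=\{k\in\hat{\mathcal A}:T_k>r_2+4\varepsilon^2\},\qquad r_2=\{8\log(2|\hat{\mathcal A}|/\alpha)/n\}^{1/2},$$

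with $\hat{\mathcal R}$ empty if $\hat{\mathcal A}$ is.

The selected model is always hierarchical. Once the windows and densities are evaluated, the computation takes $O(np)$ operations, and no saturated GLMM has to be fitted.

## 3 Finite-Sample Properties

We begin with a single slope. Divide all the clusters into $n/2$ pairs and compute $\xi_k$ for each pair. Draw an independent uniform variable on $[-1,1]$ for each pair, and let $S_k$ count the pairs in which $\xi_k$ exceeds it.

**Theorem 1.** *Assume model (1), known covariate densities, and (C1). For every $n$, $p$ and $Q$,*

$$S_k\sim\mathrm{Binomial}\Big(\frac n2,\frac{1+\Delta_k}{2}\Big),\qquad \Delta_k=\tfrac14\,\mathrm E\{(\theta_{1k}-\theta_{2k})^2H_{11k}H_{12k}H_{21k}H_{22k}\},$$

*and $\Delta_k>0$ if and only if $k\in\mathcal R$. Hence the randomized one-sided binomial test rejects with probability exactly $\alpha$ whenever $k\notin\mathcal R$. It is strictly unbiased, and consistent against every fixed alternative.*

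No moments of $Q$ are needed. The level also remains exact for serially dependent covariates, provided the density used at the second visit conditions on the first-visit covariates as well. Under the null hypothesis, $D_{2k}$ then has mean zero given the first visit.

For power statements we use the following condition, in which $M\ge1$ is a constant.

**(C2)** $\mathrm E|\eta_{ij}|\le M$ for $j=1,2$, and $\varepsilon\le1/(4M)$. For each $k\in\mathcal A$, we have $\mathrm E(\theta_{ik}-\beta_k)^4\le M\tau_k^4<\infty$ and $\mathrm E\int\kappa_k\,dx\ge1/M$.

The bound on the linear predictor prevents the responses from saturating. The rank of the random effects covariance matrix is not restricted.

**Theorem 2.** *Assume model (1) and (C1). For every $n$, $p$ and $Q$, there is an event of probability at least $1-2\alpha$ on which HIPS satisfies the following.*

*(a) Error control: $\hat{\mathcal A}\subseteq\mathcal A$ and $\hat{\mathcal R}\subseteq\mathcal R$.*

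*(b) Power: if (C2) also holds, then $\hat{\mathcal A}$ contains every $k$ with*

$$|\beta_k|\ge C\{r_1+\varepsilon+\min(\tau_k,r_1^{1/2})\},$$

*and $\hat{\mathcal R}$ contains every such $k$ with*

$$\tau_k^2\ge C\big[\{\log(2s/\alpha)/n\}^{1/2}+\varepsilon^2\big].$$

*The constant $C$ depends only on $M$ and the function $A$.*

Part (a) also bounds the false discovery rate of each selected set by $2\alpha$. If every non-zero effect meets its bound in (b), the model is recovered exactly, even with $m=2$ and $p$ nearly exponential in $n$. Error in the covariate distribution enters the variance bound only through its square, so $\varepsilon=O(n^{-1/4})$ leaves that rate unchanged.

**Proposition 1.** *Consider Gaussian responses with unit variance, zero offsets, any known $\boldsymbol\beta$, and covariates with fourth moments at most $M$. Let $\mathcal D$ be a set of $d\ge2$ covariates. Under $\mathbb P_k$, let covariate $k$ have the only random slope, which is normal with variance $\tau^2$. Then every selection rule satisfies*

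$$\min_{k\in\mathcal D}\mathbb P_k(\hat{\mathcal R}=\{k\})\le\frac{nm^2M\tau^4/4+\log2}{\log d}.$$

Taking $\mathcal D$ to be the support of $\boldsymbol\beta$ shows that, for bounded $m$, the order $\sqrt{\log s/n}$ cannot be improved even in the correctly specified normal model. Without hierarchy one may take $d=p$, and the order $\sqrt{\log p/n}$ becomes necessary.

## 4 General Response Families

Condition (C1) fails for probit-link binomial responses, for example. We now show that the response need only carry two linearly independent functions of $\eta$. The family $\{P_\eta\}$ is taken as known in this section.

**(C3)** There is a function $g_2$ with $|g_2|\le1$ such that $B(\eta)=\mathrm E_\eta\, g_2(y)$ is continuously differentiable and $1,A,B$ are linearly independent. Moreover, $|A'(\eta)|+|B'(\eta)|\le c_1e^{-c_2|\eta|}$ for some $c_1,c_2>0$.

**(C4)** There are known $L\in(0,\infty]$ and $\rho>0$ such that, for each $k$, the set
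$$\mathcal Z_k=\{\boldsymbol z:f_k(x|\boldsymbol z)\ge\rho e^{-\sqrt{|x|}}\ \text{ for all real }|x|\le L\}$$
has probability at least $1/2$.

Condition (C3) covers binomial responses with at least two trials, and ordinal responses with at least three categories and known cutpoints, under the logit, probit and complementary log-log links. Independent Student $t$ covariates satisfy (C4) with $L=\infty$. Put $\delta_L=\int_{|x|>L}e^{-\sqrt{|x|}}dx$.

Let $\phi$ be the standard normal density. For $t\in[0,1]$ and a trial value $\gamma$ of the reciprocal slope, define

$$\Psi_{\gamma,t}(x,y)=\int\phi'(x-t+\gamma u)\,\{g(y)B'(u)-g_2(y)A'(u)\}\,du.$$

**Lemma 2.** *Let $G_\lambda(\eta)=\int\{A'(\eta-\lambda u)B'(u)-B'(\eta-\lambda u)A'(u)\}\,du$. Under (C3), for all real $\theta$ and $a$,*

$$\int\mathrm E_{\theta x+a}\Psi_{\gamma,t}(x,y)\,dx=-\theta\int\phi(v-t)\,G_{\theta\gamma}(\theta v+a)\,dv. \tag{3}$$

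*If $|\gamma|\le1/b$, then $|\Psi_{\gamma,t}(x,y)|\le K(b)e^{-\sqrt{|x|}}$, where $K(b)=3\int\{|A'(u)|+|B'(u)|\}e^{\sqrt{|u|/b}}\,du$.*

Convolution is commutative, so $G_1=0$. Thus (3) vanishes at $\theta=1/\gamma$ for every offset $a$.

We keep the first stage of HIPS and put $\hat b_k=\{\max(\bar V_k-r_1,0)\}^{1/2}$. For $k\in\hat{\mathcal A}$ with $\hat b_k>0$, define

$$\psi_{\gamma,t}(\boldsymbol x,y)=\frac{\rho\,1\{\boldsymbol z\in\mathcal Z_k,\ |x|\le L\}\,\Psi_{\gamma,t}(x,y)}{K(\hat b_k)\,f_k(x|\boldsymbol z)},$$

$$T_k^*=\inf_{|\gamma|\le1/\hat b_k}\ \frac2n\sum_{i>n/2}\int_0^1\psi_{\gamma,t}(\boldsymbol x_{i1},y_{i1})\,\psi_{\gamma,t}(\boldsymbol x_{i2},y_{i2})\,dt.$$

Let $\hat{\mathcal R}^*$ consist of those $k$ for which $T_k^*>r_2+\rho^2\delta_L^2$.

**Theorem 3.** *Assume model (1), known covariate densities, (C3) and (C4). For every $n$, $p$ and $Q$, there is an event of probability at least $1-2\alpha$ on which the following hold.*

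*(a) Error control: $\hat{\mathcal A}\subseteq\mathcal A$ and $\hat{\mathcal R}^*\subseteq\mathcal R$.*

*(b) Power: suppose also that (C2) holds, $e_{i1}=e_{i2}$, each covariate has mean absolute value at most $M$, and $n\ge C\log(4p/\alpha)$. Then $\hat{\mathcal R}^*$ contains every $k$ whose slope is normal with $1/M\le|\beta_k|\le M$ and*

$$C\big[\rho^{-2}\{\log(2s/\alpha)/n\}^{1/2}+\delta_L^2\big]\le\tau_k^2\le M^2.$$

*The constant $C$ depends only on $M$, $A$ and $B$.*

With $L=\infty$ and $\rho$ fixed, this is the rate of Theorem 2. For centered normal covariates whose covariance eigenvalues lie in $[1/M,M]$, we may take $L$ to be a small multiple of $\sqrt{\log n}$ and $\rho$ a multiple of $n^{-1/8}$. The detectable variance is then of order at most

$$n^{-1/4}\sqrt{\log(2s/\alpha)}+\exp\{-c(\log n)^{1/4}\}.$$

When $s/\alpha$ grows at most polynomially in $n$, this tends to zero faster than every power of $1/\log n$.

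## 5 Bernoulli Responses

Let $P_\eta$ be Bernoulli with mean $F(\eta)$, where $F$ is a continuous, strictly increasing distribution function. Call a test *valid* if it rejects with probability at most $\alpha$ for every $Q$ with $k\notin\mathcal R$. The test may use the covariate distribution.

**Theorem 4.**

*(a) For any covariate distribution, a valid test has power at most $\alpha+nQ(\theta_{ik}\le0)$ against $Q$. The same holds with $\theta_{ik}\ge0$ in place of $\theta_{ik}\le0$.*

*(b) Take the logit or probit link, and assume (C4) with $L=\infty$ and $\rho$ fixed. For fixed $\beta,\zeta>0$, let $\theta_{ik}\sim\mathcal N(\beta,\zeta\beta^2/(2\log n))$, with all other coefficients and all offsets zero. If $\zeta<1$, every valid test has power at most $\alpha+o(1)$. If $\zeta>1$, some valid test has power tending to one.*

*(c) Take the probit link and $\boldsymbol x_{ij}\sim\mathcal N(\boldsymbol 0,\boldsymbol I_p)$ with $p\ge2$, and require validity only when $e_{i1}=\dots=e_{im}$. Against any such $Q$ with $\mathcal A=\{k\}$, the power is at most $\alpha+nQ(\theta_{ik}\le0)+Cm\sqrt{n/p}$, where $C$ is an absolute constant.*

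Part (a) formalizes the known confounding of coefficient and scale heterogeneity in binary models (Allison (1999); Hess and Rose (2012)). Part (b) shows that the resulting bound is sharp. Part (c) shows that, for the probit link, the obstacle arises without observation-level offsets once $p\gg nm^2$.

Theorems 3 and 4 together cover all responses that take finitely many values, admit a function $g$ as in Section 2, and have probabilities with continuous, exponentially decaying derivatives. If (C3) fails for such a family, then every probability is an affine function of $A$. The response is then a fixed random function of a Bernoulli variable, and Theorem 4(a) applies.

## 6 Discussion

With a known covariate distribution, the cluster size is not what limits the certification of random slopes. For the standard non-binary families two visits suffice in any dimension, whereas the bound in Theorem 4(a) holds for every cluster size. One consequence for study design is that two binary trials sharing a linear predictor move a logistic model from the logarithmic rate to the root-$n$ rate.

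The main restriction is on the covariates, which must be continuous and have a known or well-estimated distribution. Assumptions of this kind are familiar from conditional independence testing, where some restriction is unavoidable (Shah and Peters (2020)). Our statistics use only two visits and worst-case concentration bounds, so their constants are conservative, and we have not studied them numerically. Efficient constants, discrete covariates, and the optimal rate in Theorem 3 for light-tailed covariates remain open.

## Supplementary Material: Proofs

Throughout, $c$ and $C$ are positive constants with the dependence stated in the relevant theorem. By *latent variables* we mean the $(\boldsymbol\theta_i,\boldsymbol e_i)$. Given these, all the pairs $(\boldsymbol x_{ij},y_{ij})$ are independent.

An average of $N$ independent variables in $[-1,1]$ exceeds its mean by $r$ with probability at most $e^{-Nr^2/2}$ (Hoeffding (1963)). The same bound holds for a supremum of centered averages of this kind exceeding its own expectation by $r$ (McDiarmid (1989)).

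### S1 Proofs of Lemma 1 and Theorem 1

Both $\kappa_k$ and $\kappa_k'$ are integrable, so $\kappa_k$ vanishes at $\pm\infty$. Given $\boldsymbol z$ and the latent variables, the mean of $U_{ijk}$ is therefore

$$-\int\kappa_k'(x|\boldsymbol z)A(\theta_{ik}x+a_{ij})\,dx=\theta_{ik}\int\kappa_k(x|\boldsymbol z)A'(\theta_{ik}x+a_{ij})\,dx.$$

Under (C1), the corresponding mean of $W_{ijk}$ is the integral on the right. Averaging over $\boldsymbol z$ gives both identities. We have $0<H_{ijk}\le1$ because $0<A'\le1$ and the window has mass in $(0,1]$. This proves Lemma 1.

By conditional independence and (2), $\mathrm E\xi_k=\Delta_k$. Each pair thus contributes an independent Bernoulli variable with mean $(1+\Delta_k)/2$ to $S_k$. Since the factors $H$ are positive, $\Delta_k=0$ exactly when two independent copies of $\theta_{ik}$ agree almost surely. This happens exactly when $k\notin\mathcal R$. ∎

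### S2 Proof of Theorem 2

**Lemma 3.** *Assume (C2) and let $k\in\mathcal A$. If $Y$ is one of $1$, $\theta_{1k}$ and $\theta_{1k}-\theta_{2k}$, then $\mathrm E(Y^2H_{11k}H_{12k}H_{21k}H_{22k})\ge c\,\mathrm EY^2$. The bound persists if any of the factors $H$ are omitted.*

*Proof.* In each case $\mathrm EY^4\le8M(\mathrm EY^2)^2$. Put $R=128M^2$, and let $\mathcal G$ be the event that $\mathrm E(|\eta_{ij}|\mid\boldsymbol\theta_i,\boldsymbol e_i)\le R$ for all $i,j\in\{1,2\}$. Markov's inequality gives $P(\mathcal G^c)\le4M/R$. By the Cauchy–Schwarz inequality, $\mathrm E(Y^2;\mathcal G)\ge\mathrm EY^2/2$.

On $\mathcal G$, the conditional probability that $|\eta_{ij}|>4MR$ is at most $1/(4M)$. Under the working density it is at most $1/(4M)+\varepsilon\le1/(2M)$. The window lies below that density and has mass at least $1/M$. Hence

$$H_{ijk}\ge(2M)^{-1}\min_{|\eta|\le4MR}A'(\eta)>0\quad\text{on }\mathcal G.$$

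The last claim follows from $H_{ijk}\le1$. ∎

Let $\Omega_1$ be the event that every $\bar U_k$ and $\bar V_k$ is within $r_1$ of its mean. Its complement has probability at most $4pe^{-nr_1^2/4}=\alpha$. Let $\Omega_2$ be the event that $|T_k-\mathrm ET_k|\le r_2$ for all $k\in\hat{\mathcal A}$. Given the first half of the data, its complement has probability at most $2|\hat{\mathcal A}|e^{-nr_2^2/8}=\alpha$. We work on $\Omega_1\cap\Omega_2$.

Lemma 1 is exact under the working density. Under the true density, the conditional means of $U_{ijk}$ and $W_{ijk}$ change by at most $\varepsilon$. That of $D_{jk}$ therefore changes by at most $2\varepsilon$.

If $k\notin\mathcal A$, it follows that $|\mathrm E\bar U_k|\le\varepsilon$ and $\mathrm E\bar V_k\le\varepsilon^2$, so $k\notin\hat{\mathcal A}$. If $k\notin\mathcal R$, then $\mathrm ET_k\le4\varepsilon^2$, so $k\notin\hat{\mathcal R}$. This proves (a), and shows that $|\hat{\mathcal A}|\le s$.

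For $k\in\mathcal A$, Lemma 3 and the arithmetic–geometric mean inequality give

$$\begin{aligned}
|\mathrm E\bar U_k|&\ge c|\beta_k|-\tau_k-\varepsilon,\\
\mathrm E\bar V_k&\ge c\,\mathrm E\theta_{1k}^2-2\varepsilon\,\mathrm E|\theta_{1k}|-\varepsilon^2\ \ge\ c\beta_k^2/2-C\varepsilon^2,\\
\mathrm ET_k&\ge c\tau_k^2-2\varepsilon\,\mathrm E|\theta_{1k}-\theta_{2k}|-4\varepsilon^2\ \ge\ c\tau_k^2/2-C\varepsilon^2.
\end{aligned}$$

Suppose $\beta_k$ meets the bound in (b) with a large enough constant. If $\tau_k\le r_1^{1/2}$, the first line exceeds $2r_1+\varepsilon$. Otherwise the second exceeds $2r_1+\varepsilon^2$. In both cases $k\in\hat{\mathcal A}$. If $\tau_k^2$ also meets its bound, the third line exceeds $2r_2+4\varepsilon^2$, so $k\in\hat{\mathcal R}$. ∎

### S3 Proof of Proposition 1

Let $\mathbb P_0$ be the model with no random slope, and put $X=\sum_jx_{1jk}^2$. Then

$$\mathrm{KL}(\mathbb P_k\|\mathbb P_0)=\frac n2\,\mathrm E\{\tau^2X-\log(1+\tau^2X)\}\le\frac n4\,\tau^4\,\mathrm EX^2\le\frac n4\,m^2M\tau^4.$$

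This bounds the mutual information between the data and a uniformly chosen $k\in\mathcal D$. The claim is then Fano's inequality. ∎

### S4 Proofs of Lemma 2 and Theorem 3

Apply Fubini's theorem and substitute $v=x+\gamma u$. The left side of (3) becomes

$$\int\phi'(v-t)\int\{A(\theta v+a-\theta\gamma u)B'(u)-B(\theta v+a-\theta\gamma u)A'(u)\}\,du\,dv.$$

Integration by parts in $v$ gives (3). The bound on $\Psi$ follows from $|\phi'(v)|\le e^{-\sqrt{|v|}}$ and

$$\sqrt{|x|}\le\sqrt{|x-t+\gamma u|}+1+\sqrt{|u|/b}.$$

This proves Lemma 2. In particular, $|\psi_{\gamma,t}|\le1$ for $|\gamma|\le1/\hat b_k$.

We next show that a wrong slope remains visible after averaging over the offset. For a finite measure $\nu$, put

$$\mu_t(\theta,\lambda,\nu)=-\theta\iint\phi(v-t)\,G_\lambda(\theta v+a)\,dv\,\nu(da).$$

**Lemma 4.** *Assume (C3). For each $J\ge1$ there is $c_J>0$ such that*

$$\int_0^1\mu_t(\theta,\lambda,\nu)^2\,dt\ge c_J(|\lambda|-1)^2$$

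*whenever $1/J\le|\theta|\le J$, $|\lambda|\le J$, $1/2\le\nu(\mathbb R)\le1$ and $\int|a|\,\nu(da)\le J$.*

*Proof.* Let $\hat A$, $\hat B$ and $\hat G_\lambda$ be the Fourier transforms of $A'$, $B'$ and $G_\lambda$, with kernel $e^{-\mathrm i\omega u}$. Put $\hat\nu(\omega)=\int e^{\mathrm i\omega a}\nu(da)$. Then

$$\hat G_\lambda(\omega)=\hat A(\omega)\hat B(\lambda\omega)-\hat B(\omega)\hat A(\lambda\omega),$$

$$\mu_t(\theta,\lambda,\nu)=-\frac{\theta}{2\pi}\int\hat G_\lambda(\omega)\,\hat\nu(\omega)\,e^{\mathrm i\omega\theta t-\theta^2\omega^2/2}\,d\omega. \tag{4}$$

By (C3), $\hat A$ and $\hat B$ are analytic in a strip around the real line, and $\hat A(0)>0$. So $q=\hat B/\hat A$ is analytic near zero. It is not constant, since otherwise $B'$ would be a multiple of $A'$. Near zero,

$$\hat G_\lambda(\omega)=\hat A(\omega)\hat A(\lambda\omega)\{q(\lambda\omega)-q(\omega)\}. \tag{5}$$

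We use the following observation. Suppose $\theta\ne0$ and $\nu\ne0$. Replace $\hat G_\lambda$ in (4) by any continuous function of polynomial growth that vanishes identically on no neighborhood of zero. The result is an entire function of $t$. Because $\hat\nu(0)>0$, it is the Fourier transform of a non-zero integrable function. It therefore cannot vanish on all of $[0,1]$.

Suppose the lemma is false. Then there are admissible triples $(\theta_l,\lambda_l,\nu_l)$ with

$$\int_0^1\mu_t(\theta_l,\lambda_l,\nu_l)^2\,dt<(|\lambda_l|-1)^2/l.$$

By tightness, a subsequence converges to some $(\theta,\lambda,\nu)$, weakly in the last argument, with $\theta\ne0$ and $\nu(\mathbb R)\ge1/2$. If $\hat G_\lambda$ vanishes identically on no neighborhood of zero, then dominated convergence in (4) contradicts the observation.

Otherwise $\hat G_\lambda\equiv0$ by analyticity, and (5) gives $q(\lambda\omega)=q(\omega)$ near zero. Comparing the first non-constant Taylor terms shows that $\lambda=\pm1$. For large $l$ we then have $|\lambda_l-\lambda|=\big||\lambda_l|-1\big|>0$.

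The functions $\hat G_{\lambda_l}/(\lambda_l-\lambda)$ are bounded by $C|\omega|$ and converge to $\partial_\lambda\hat G_\lambda$. By (5), near zero this limit equals $\hat A(\omega)\hat A(\lambda\omega)\,\omega\, q'(\lambda\omega)$, which vanishes identically on no neighborhood of zero. Dividing (4) by $\lambda_l-\lambda$ and passing to the limit again contradicts the observation. ∎

*Proof of Theorem 3.* Condition on the first half of the data, and suppose $\Omega_1$ holds. Let $\xi_i(\gamma)$ denote the $i$th summand in $T_k^*$. Given the latent variables, let $\nu_{ij}$ be the law of $a_{ij}$ restricted to the event $\boldsymbol z\in\mathcal Z_k$. By Lemma 2,

$$\left|\mathrm E\{\psi_{\gamma,t}(\boldsymbol x_{ij},y_{ij})\mid\boldsymbol\theta_i,\boldsymbol e_i\}-\frac{\rho\,\mu_t(\theta_{ik},\theta_{ik}\gamma,\nu_{ij})}{K(\hat b_k)}\right|\le\rho\,\delta_L. \tag{6}$$

*Covariates without a random slope.* Let $k\in\hat{\mathcal A}\setminus\mathcal R$ with $\hat b_k>0$. Lemma 1 gives $\mathrm E\bar V_k\le\beta_k^2$, so $\hat b_k\le|\beta_k|$. Thus $\gamma=1/\beta_k$ is included in the infimum. Since $G_1=0$, (6) gives $\mathrm E\xi_i(1/\beta_k)\le\rho^2\delta_L^2$. By Hoeffding's inequality, $k$ is selected with conditional probability at most $\alpha/|\hat{\mathcal A}|$.

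*Covariates satisfying (b).* Lemma 3 gives $\mathrm E\bar V_k\ge c/M^2$. As $n\ge C\log(4p/\alpha)$, it follows that $k\in\hat{\mathcal A}$ and that $\hat b_k\ge b_0$ for a constant $b_0>0$. Hence $K(\hat b_k)$ lies between two positive constants.

The normal density of $\theta_{ik}$ is bounded on $[-1/(2M),1/(2M)]$ uniformly in $\tau_k$. Together with Markov's inequality, this gives a constant $J_0$ for which the event

$$\mathcal G=\{1/J_0\le|\theta_{ik}|\le J_0,\ \ \mathrm E(|\eta_{i1}|\mid\boldsymbol\theta_i,\boldsymbol e_i)\le J_0\}$$

has probability at least $3/4$. On $\mathcal G$ we have $\int|a|\,\nu_{i1}(da)\le J_0(1+M)$ and $|\theta_{ik}\gamma|\le J_0/b_0$, so Lemma 4 applies.

Since $e_{i1}=e_{i2}$, the two visits have the same conditional mean in (6). Using $(u+v)^2\ge u^2/2-v^2$, we obtain

$$\mathrm E\xi_i(\gamma)\ge\rho^2\big[c\,\mathrm E\{(|\theta_{ik}\gamma|-1)^2;\mathcal G\}-\delta_L^2\big].$$

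If $|\gamma|\le1/(2J_0)$, the square is at least $1/4$ on $\mathcal G$. Otherwise, $|\theta_{ik}|$ lies within $\tau_k/4$ of $1/|\gamma|$ with probability at most $(2\pi)^{-1/2}<1/2$. The square is then at least $\tau_k^2/(64J_0^2)$ on a subset of $\mathcal G$ of probability at least $1/4$. As $\tau_k\le M$, both cases give

$$\mathrm E\xi_i(\gamma)\ge\rho^2(c\tau_k^2-\delta_L^2)\qquad\text{for all }|\gamma|\le1/\hat b_k.$$

Let $Z(\gamma)$ be the centered average of the $\xi_i(\gamma)$. The argument that bounds $\Psi$, applied with $\phi''$, gives $|\partial_\gamma\xi_i|\le C$. Therefore

$$\mathrm E\sup_\gamma|Z(\gamma)|\le\mathrm E|Z(0)|+\int_{|\gamma|\le1/\hat b_k}\mathrm E|Z'(\gamma)|\,d\gamma\le Cn^{-1/2}.$$

By McDiarmid's inequality, except with conditional probability at most $\alpha/|\hat{\mathcal A}|$,

$$T_k^*\ge\rho^2(c\tau_k^2-\delta_L^2)-Cn^{-1/2}-r_2.$$

On $\Omega_1$ we have $\hat{\mathcal A}\subseteq\mathcal A$, as in Section S2, so $|\hat{\mathcal A}|\le s$. The condition on $\tau_k^2$ then makes the right side exceed $r_2+\rho^2\delta_L^2$.

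A union bound over $k\in\hat{\mathcal A}$, together with $P(\Omega_1^c)\le\alpha$, proves both parts. ∎

### S5 Proof of Theorem 4

*Part (a).* We may assume $Q(\theta_{ik}>0)>0$. Conditioning $Q$ on $\theta_{ik}>0$ changes the law of the sample by at most $nQ(\theta_{ik}\le0)$ in total variation. It therefore suffices to treat positive slopes.

Write $y_{ij}=1\{\eta_{ij}>\varsigma_{ij}\}$, where the $\varsigma_{ij}$ are independent with distribution $F$. For $b>0$, define

$$\boldsymbol\theta_i'=b\,\boldsymbol\theta_i/\theta_{ik},\qquad e_{ij}'=b\,(e_{ij}-\varsigma_{ij})/\theta_{ik}.$$

These are independent of the covariates, and $\theta_{ik}'=b$, so they define a null model. Its linear predictor is $\eta'_{ij}=b(\eta_{ij}-\varsigma_{ij})/\theta_{ik}$, and $F(\eta'_{ij})\to y_{ij}$ almost surely as $b\to\infty$. The null laws thus converge in total variation to the alternative, against which the power is at most $\alpha$. For negative slopes, let $b\to-\infty$.

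*Part (b).* Write $\tau^2=\zeta\beta^2/(2\log n)$. The normal tail estimate gives

$$P(\theta_{ik}<0)\sim(\tau/\beta)\,\phi(\beta/\tau)=n^{-1/\zeta+o(1)}.$$

The case $\zeta<1$ follows from (a).

Let $\zeta>1$. Put $\ell=(\log n)^{3/2}$, $I_+=[\ell,\ell+1]$ and $I_-=-I_+$, and define

$$v(\boldsymbol x)=\frac{\rho e^{-\sqrt{\ell+1}}\,1\{\boldsymbol z\in\mathcal Z_k\}\,(1\{x\in I_-\}-1\{x\in I_+\})}{f_k(x|\boldsymbol z)},\qquad \chi_i=1\{x_{i1k}\in I_-\}\,y_{i1}\,v(\boldsymbol x_{i2})\,y_{i2}.$$

Then $|\chi_i|\le1$. Compute $\bar U_k$ with $g(y)=y$ and the window $\rho e^{-1}\max(1-|x|,0)\,1\{\boldsymbol z\in\mathcal Z_k\}$. Reject when both

$$\bar U_k>\{4\log(1/\alpha)/n\}^{1/2}\qquad\text{and}\qquad\prod_{i=1}^n(1+\chi_i/2)\ge1/\alpha.$$

For a constant slope $\beta_k\le0$, Lemma 1 gives $\mathrm E\bar U_k\le0$, so the first event has probability at most $\alpha$. For a constant slope $\beta_k\ge0$, monotonicity of $F$ gives $\mathrm E\chi_i\le0$, so the second has probability at most $\alpha$ by Markov's inequality. The test is therefore valid.

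Under the alternative, $\mathrm E\bar U_k$ is bounded below by a positive constant for large $n$, so the first event has probability tending to one. For the second, put

$$\varpi=P(x_{i1k}\in I_-)\,\rho e^{-\sqrt{\ell+1}}P(\boldsymbol z\in\mathcal Z_k)=n^{-o(1)}.$$

When $\theta_{ik}<0$, a visit with $x\in I_-$ has success probability at least $1/2$. The positive part of $\chi_i$ thus satisfies $\mathrm E\chi_i^+\ge\varpi P(\theta_{ik}<0)/4$, so $n\mathrm E\chi_i^+\to\infty$.

A negative $\chi_i$ requires a success in each of $I_-$ and $I_+$. Both links satisfy $F(-u)\le e^{-u}$ for $u\ge0$, and the density of the slope at $\theta$ is at most $\tau^{-1}\phi(\beta/\tau)e^{|\theta|\beta/\tau^2}$. Since $\ell\tau^2\to\infty$,

$$\mathrm E\chi_i^-\le\varpi\,\mathrm Ee^{-\ell|\theta_{ik}|}\le\frac{2\varpi\,\phi(\beta/\tau)}{\tau(\ell-\beta/\tau^2)}=o(\mathrm E\chi_i^+).$$

Finally, $\log(1+\chi/2)\ge\chi^+/4-\chi^-$ on $[-1,1]$. Chebyshev's inequality for $\sum_i\chi_i^+$ and Markov's inequality for $\sum_i\chi_i^-$ show that the product tends to infinity in probability.

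*Part (c).* Condition $Q$ on $0<\theta_{ik}\le b$, and let $e_i$ be the common offset. Put $\sigma_i^2=b^2/\theta_{ik}^2-1$. Define a null model with $k$th slope $b$ and common offset $be_i/\theta_{ik}$, whose other slopes are conditionally independent $\mathcal N(0,\sigma_i^2/(p-1))$.

Its responses can be written as $1\{\theta_{ik}x_{ijk}+e_i>\varsigma_{ij}\}$. Given the covariates and $(\theta_{ik},e_i)$, the vector $\boldsymbol\varsigma_i$ is centered normal with covariance

$$\boldsymbol I_m+\frac{\sigma_i^2}{1+\sigma_i^2}(\boldsymbol S_i-\boldsymbol I_m),$$

where $\boldsymbol S_i$ is the $m\times m$ Gram matrix of the other covariates, divided by $p-1$. Under the alternative, this covariance is $\boldsymbol I_m$.

The squared Hellinger distance between these two normal laws is at most $C\|\boldsymbol S_i-\boldsymbol I_m\|_F^2$, and $\mathrm E\|\boldsymbol S_i-\boldsymbol I_m\|_F^2=m(m+1)/(p-1)$. Summing over clusters bounds the total variation distance between the samples by $Cm\sqrt{n/p}$. The conditioning costs at most $nQ(\theta_{ik}\le0)+nQ(\theta_{ik}>b)$, and we let $b\to\infty$. ∎
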